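\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\vres}{v_{\mathrm{res}}}

\title{\bf The worst-case price of resampling in Focused BH\\ with the outer nodes filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discoveries on a directed acyclic graph (DAG) are often summarized by their most specific members, the outer nodes. Focused BH controls the false discovery rate (FDR) of this summary under independence. A more powerful version, which estimates the number of false discoveries by resampling, was conjectured to control the FDR as well. We show that its FDR can tend to one at any fixed nominal level, even for independent uniform p-values on two-level DAGs. We then find the asymptotically exact correction. We assume that descendants of nulls are null, that the null p-values are independent, uniform and independent of the rest, and that the resampling average is replaced by its expectation. As $m\to\infty$, the nominal level giving worst-case FDR $\alpha$ over DAGs with at most $m$ nodes is asymptotic to $|\mathrm{li}(\alpha)|\sqrt{2\pi\log\log m}/\log m$, where $\mathrm{li}$ is the logarithmic integral. Taking the running maximum of the estimate raises this level to $\alpha/(e\log\log m)$. Both answers are the same for an oracle that knows the expected number of false discoveries.
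\end{abstract}

\section{Estimating false discoveries after filtering}

Ontologies of diseases and of biological processes arrange thousands of hypotheses from general to specific. A list of rejections on such a graph usually says the same thing several times, so it is filtered before it is reported. A standard choice is the \emph{outer nodes filter} \cite{Y08}, which discards a rejection whenever a more specific one lies below it. The error rate of interest is then the false discovery rate (FDR) of what remains.

Katsevich, Sabatti and Bogomolov \cite{KSB} introduced Focused BH to control this rate. Like the Benjamini--Hochberg (BH) procedure \cite{BH95}, it estimates the number of false discoveries among $m$ hypotheses at threshold $t$ by $mt$. This charges for many false discoveries that the filter removes. They therefore also proposed to run the filter on resampled null data and use the average size of its output. This version performed well in their simulations. They conjectured that it controls the FDR, and identified two conditions under which the resampling estimate is conservative in expectation \cite[Section 3.3 and supplementary Sections B and E]{KSB}.

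The closest existing theory would suggest that any failure under independence is mild. Barber and Samworth \cite{BS25} studied BH for p-values that are valid only on average, as happens when permutation distributions are pooled. Under independence, they found that the FDR can exceed the nominal level $q$ but never exceeds $1.93q$.

We show that filtering changes this picture. One rejected leaf removes all its parents from the output at once, so the filtered count can fluctuate heavily even when the p-values are independent. Different parts of a graph can fluctuate at different thresholds, and each gives a fresh opportunity for a false alarm. As a result, the conjecture fails for the outer nodes filter on DAGs, with FDR tending to one, although both conditions of \cite{KSB} hold. Our main results identify the limiting worst-case FDR exactly, for the resampling estimate and for its running maximum.

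Section~\ref{sec:setup} fixes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} explains the mechanism behind them, and Section~\ref{sec:disc} discusses their scope. Proofs are in Appendix~\ref{sec:proofs}.

\section{Problem setup}\label{sec:setup}

\subsection{Hypotheses and outer nodes}

Each node $j$ of a DAG carries a p-value $p_j$. Let $d_j$ be its number of descendants, and let $M_j$ be the smallest p-value among them, with $M_j=\infty$ for a leaf. We call $j$ \emph{exposed} at threshold $t$ if $M_j>t$. Writing $\cH_0$ for the set of nulls, the outer nodes and their counts are
\[
\cU(t)\equiv\{j:p_j\le t<M_j\},\qquad N(t)\equiv|\cU(t)|,\qquad V(t)\equiv|\cU(t)\cap\cH_0|.
\]

\begin{definition}
A \textbf{problem of size $m$} consists of a DAG with at most $m$ nodes, a set $\cH_0$ containing all descendants of its members, and a p-value distribution under which the null p-values are independent, uniform on $[0,1]$, and independent of the non-null p-values. It is a \textbf{global null problem} if every node is null.
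\end{definition}

\subsection{Focused BH and its estimates}

Given an estimate $\widehat V$ with $\widehat V(0)=0$ and a level $q\in(0,1)$, Focused BH reports $\cU(t^*)$, where
\begin{equation}\label{eq:tstar}
t^*\equiv\max\big\{t\in\{0\}\cup\{p_j\}_j:\ \widehat V(t)\le qN(t)\big\}.
\end{equation}
Its false discovery proportion is $\fdp=V(t^*)/N(t^*)$, with $0/0=0$, and $\fdr=\E[\fdp]$. The original choice $\widehat V(t)=mt$ gives $\fdr\le q$ on every problem of size $m$ \cite[Theorem 1(iii)]{KSB}.

The resampling estimate $\widehat V_B(t)$ averages $N(t)$ over $B$ vectors of independent uniform p-values, drawn independently of the data. Its expectation, which is also its limit as $B\to\infty$, and the \emph{oracle} estimate of \cite{KSB} are respectively
\begin{equation}\label{eq:v}
\vres(t)\equiv t\sum_j(1-t)^{d_j},\qquad v(t)\equiv\E[V(t)]=t\sum_{j\in\cH_0}(1-t)^{d_j}.
\end{equation}
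The two conditions in \cite[supplementary Section B]{KSB} hold here. Resampling preserves the joint law of the null p-values, and whether a null node is outer depends on null p-values alone.

Neither function in \eqref{eq:v} need be increasing. We therefore also consider the running maxima $\bar v_{\mathrm{res}}(t)\equiv\max_{u\le t}\vres(u)$ and $\bar v(t)\equiv\max_{u\le t}v(u)$.

\section{Worst-case FDR of resampled Focused BH}\label{sec:results}

\subsection{The resampling and oracle estimates}

Define
\[
\sigma_m\equiv\frac{\log m}{\sqrt{2\pi\log\log m}},\qquad g(u)\equiv\int_0^u\frac{dx}{\log(1/x)}=|\mathrm{li}(u)|.
\]
The function $g$ is a convex increasing bijection from $[0,1]$ to $[0,\infty]$.

\begin{theorem}\label{thm:main}
Run Focused BH with the outer nodes filter and the estimate $\vres$, at a level $q=q_m$ with $q_m\sigma_m\to c\in[0,\infty]$. As $m\to\infty$:
\begin{itemize}
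\item[(i)] the supremum of the FDR over global null problems of size $m$ tends to $1-e^{-c}$;
\item[(ii)] the supremum of the FDR over all problems of size $m$ tends to $g^{-1}(c)$.
\end{itemize}
The same holds for the oracle estimate $v$. Both limits are attained along DAGs with two levels.
\end{theorem}

A fixed level corresponds to $c=\infty$, for which both limits equal one.

\subsection{The running maximum}

Making the estimate monotone removes most of the inflation, but an unbounded factor remains.

\begin{theorem}\label{thm:mono}
Run Focused BH with the outer nodes filter and the estimate $\bar v_{\mathrm{res}}$, at a level $q=q_m$ with $q_m\log\log m\to c\in[0,\infty]$. As $m\to\infty$:
\begin{itemize}
\item[(i)] the supremum of the FDR over global null problems of size $m$ tends to $0$ if $c<1/e$ and to $1$ if $c>1/e$;
\item[(ii)] the supremum of the FDR over all problems of size $m$ tends to $\min(1,ec)$.
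\end{itemize}
The same holds for $\bar v$. These limits are attained along DAGs with two levels.
\end{theorem}

\subsection{Consequences for FDR control}

The failure does not depend on the number of resamples, and no constant safety factor prevents it.

\begin{corollary}\label{cor:fail}
There are global null problems of size $m$ on two-level DAGs with the following property. For every fixed $q\in(0,1)$ and $C\ge1$, and every sequence $B_m\ge1$, Focused BH with the outer nodes filter and the estimate $C\widehat V_{B_m}$ has $\fdr\to1$.
\end{corollary}

The next statement is immediate from part (ii) of each theorem.

\begin{corollary}\label{cor:level}
Fix $\alpha,\epsilon\in(0,1)$, and set
\[
q^*_m=|\mathrm{li}(\alpha)|\,\frac{\sqrt{2\pi\log\log m}}{\log m}\ \text{ for $\vres$ or $v$},\qquad
q^*_m=\frac{\alpha}{e\log\log m}\ \text{ for $\bar v_{\mathrm{res}}$ or $\bar v$}.
\]
For all large $m$, procedure \eqref{eq:tstar} at level $(1-\epsilon)q^*_m$ has $\fdr\le\alpha$ on every problem of size $m$. At level $(1+\epsilon)q_m^*$, it has $\fdr>\alpha$ on some such problem.
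\end{corollary}

\subsection{Comparison to other worst-case results}

Estimating false discoveries by resampling goes back to \cite{YB99,TTC01}. The finite-sample results of \cite{BS25} concern unfiltered rejection sets, which grow with the threshold. Under independence, they give the upper bound $1.93q$ and examples with FDR at least $7q/6$. Under the global null their upper bound improves to $q+2q^2$. Corollary~\ref{cor:fail} shows that no bound of this kind survives outer nodes filtering.

Logarithmic losses are familiar when the p-values are dependent. The factor $\sum_{i\le m}1/i$ of Benjamini and Yekutieli \cite{BY01} is sharp under arbitrary dependence \cite{GR08}. A factor of the same order is needed for positively dependent p-values that are valid on average \cite[Proposition 6]{BS25}. Our examples share with these the idea of accumulating errors over many thresholds. Here, however, the p-values are independent and exactly uniform under the null, and all the dependence is created by the filter.

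Su \cite{Su18} proved the dimension-free bound $q+q\log(1/q)$ for procedures whose rejected p-values are at most $q/m$ times the number of rejections, under positive dependence among the nulls. This covers the original Focused BH with any filter. The resampled version gives up that property, and by Theorem~\ref{thm:main} it admits no nontrivial dimension-free bound.

\section{Examples}\label{sec:examples}

\subsection{One block}

A \emph{block} consists of $n$ parents, each joined to the same $d\ge1$ leaves. We call it exposed when its parents are. Consider one block under the global null, so that $\vres(t)=t\{d+n(1-t)^d\}$. Let $M$ be the smallest leaf p-value, and let $n\to\infty$ with $d$ and $q$ fixed. There are two ways to make a discovery.

First, with probability $qn/(n+d)$, the ordered parent p-values satisfy $p_{(i)}\le qi/(n+d)$ for some $i$ \cite{S86}. By the Glivenko--Cantelli theorem, any such $p_{(i)}$ is below $M$ with probability tending to one. It then satisfies the inequality in \eqref{eq:tstar}.

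Second, with probability $q$ we have $(1-M)^d<q$. At the largest parent p-value below $M$, we have $N\sim nM$ and $\vres\sim nM(1-M)^d$, so the inequality again holds for large $n$.

The two events are independent. Hence $\liminf\fdr\ge2q-q^2$, which is $0.19$ at $q=0.1$.

\subsection{Many blocks}

We next describe informally where the constants come from. The second source of error can be repeated by using blocks of different sizes. The number of thresholds that can be served by $m$ nodes is governed by a \emph{Shtarkov sum} \cite{Sh87}, that is, a sum of maximized likelihoods. The relevant part of this sum is at most about $\sigma_m$ on every DAG, and a geometric sequence of blocks attains this value. The expected number of false alarms is then $q\sigma_m$, which gives $1-e^{-c}$.

Signals let the procedure stop at smaller fluctuations too. As $t$ decreases, opportunities to realize an FDP of at least $x$ arrive with total intensity $c/x$. The threshold $t^*$ is a stopping time for decreasing $t$, as in the martingale analysis of BH \cite{STS04}. The least favorable signals therefore implement an optimal stopping rule. The classical recursion for its value \cite{M56} becomes $u'=\int_u^1dx/x$, whose solution is $g^{-1}$.

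For the running maximum, a block contributes at most about $n/(ed)$ to the estimate. It stays exposed until $t=x/d$ with probability about $e^{-x}$, and then yields about $nx/d$ outer nodes. Among $(\log m)^{1-o(1)}$ blocks, the largest such $x$ is about $\log\log m$. This gives the factor $e\log\log m$.

\section{Discussion}\label{sec:disc}

Knowing the expected number of filtered false discoveries at every threshold does not make the plug-in rule \eqref{eq:tstar} valid. Our results quantify the loss for the outer nodes filter. They also show that a change costing no extra resampling, the running maximum, reduces the loss from nearly logarithmic to doubly logarithmic.

The theorems are asymptotic worst-case statements with very slow convergence. The levels in Corollary~\ref{cor:level} are not finite-sample guarantees, and our examples do not conflict with the simulations of \cite{KSB}. The lower bounds with signals use deterministic non-null p-values, while those under the global null need no such device.

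On a tree, $N(t)$ is nondecreasing \cite[proof of Corollary 1]{KSB}, so $\vres=\bar v_{\mathrm{res}}$ and the upper bounds of Theorem~\ref{thm:mono} apply to the unmodified estimate. Our lower bounds use nodes with many parents. They leave open the worst case for trees and for the other filters considered in \cite{KSB}.

\appendix
\section{Proofs of main results}\label{sec:proofs}

Write $L=\log m$, $\lambda=\log L$ and $\sigma=\sigma_m=L/\sqrt{2\pi\lambda}$. In the upper bounds, all $o(1)$ terms are uniform over problems of size $m$. There we may assume $m_0\equiv|\cH_0|\ge1$ and, by conditioning, that the non-null p-values are constants.

We often use the time scale $s=-\log(1-t)$. A function of $t$ written with a time argument $s$ is evaluated at $t=1-e^{-s}$. The variables $E_j=-\log(1-p_j)$, $j\in\cH_0$, are independent standard exponentials.

Two observations are used repeatedly. If some null p-value is at most $t$, then some null node is outer, so
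\begin{equation}\label{eq:vlow}
v(t)\ge1-(1-t)^{m_0}.
\end{equation}
Also, under the global null $\fdr=\PP[t^*>0]$, which is nondecreasing in $q$. The case $c=\infty$ of each theorem therefore follows from part (i) for finite $c$.

\subsection{Maximal inequality lemmas}

In this subsection, sums run over null nodes. Set
\[
w(s)=\sum_je^{-d_js},\qquad \pi_j(s)=\frac{e^{-d_js}}{w(s)},\qquad \bar d(s)=\sum_j\pi_j(s)d_j.
\]
Then $v=tw$ and $\pi_j'=(\bar d-d_j)\pi_j$, and $-\bar d'$ is the variance of $d_j$ under $\pi(s)$. Define
\[
A(s)=\log\frac{m_0}{w(s)},\qquad H(s)=A(s)-s\bar d(s)=\sum_j\pi_j(s)\log(m_0\pi_j(s)).
\]
We have $A'=\bar d$ and $H'=-s\bar d'$, so both functions are nondecreasing. Both take values in $[0,L]$; for $A$, note that $w\ge1$ because there is a null leaf. Let $\mu=(A+H)/2$, and write $\mu(I)$ for its increment over an interval $I$. The total increment is at most $L$.

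The first lemma bounds a Shtarkov sum. The constant $1/\sqrt{2\pi}$ is familiar from large-sample asymptotics for a fixed family \cite{R96,GH09}. We need it uniformly over all choices of the $d_j$, where no normal approximation is available.

\begin{lemma}\label{lem:sht}
Let $\mathcal J$ be a set of null nodes. Suppose each $j\in\mathcal J$ has a finite time $s_j\in I$ with $\bar d(s_j)=d_j$ and $d_js_j\ge\Lambda$. Then
\[
S\equiv\sum_{j\in\mathcal J}\pi_j(s_j)\le\frac{1+o(1)}{\sqrt{2\pi}}\left(\frac{\mu(I)}{\sqrt\Lambda}+2\Lambda^{1/4}\right)
\]
as $\Lambda\to\infty$, where the $o(1)$ depends only on $\Lambda$.
\end{lemma}

\begin{proof}
Put $\nu_j=\pi_j(s_j)$. We have $\sum_{i\in\mathcal J}\pi_i(s_j)\le1$ and
$\pi_i(s_j)\pi_j(s_i)=\nu_i\nu_je^{-(d_i-d_j)(s_j-s_i)}$. Symmetrizing and using the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:energy}
S\ge\sum_{i,j\in\mathcal J}\nu_j\pi_i(s_j)\ge\sum_{i,j\in\mathcal J}\nu_i\nu_j\,e^{-(d_i-d_j)(s_j-s_i)/2}.
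\end{equation}
Let $z_j=\mu(s_j)/\sqrt\Lambda$, $R=\Lambda^{1/4}$ and $\rho=(1-4\Lambda^{-1/4})^{-1}$. For $s_i\le s_j$, the increments of $H$ and $A$ over $[s_i,s_j]$ satisfy
\[
\Delta H\ge s_i(d_i-d_j)\ge 0,\qquad \Delta A\ge d_j(s_j-s_i)\ge\Lambda(1-s_i/s_j).
\]
If $z_j-z_i\le2R$, then $\Delta A\le4R\sqrt\Lambda$, so $s_j/s_i\le\rho$. In that case
\[
(d_i-d_j)(s_j-s_i)\le\rho\,\Delta H\,\Delta A/\Lambda\le\rho(z_j-z_i)^2.
\]
Now let $f(z)=(2\rho/\pi)^{1/4}e^{-\rho z^2}\ind(|z|\le R)$. The integral $\int f(z-z_i)f(z-z_j)\,dz$ is at most $e^{-\rho(z_j-z_i)^2/2}$, and it vanishes if $|z_j-z_i|>2R$. By \eqref{eq:energy} and Cauchy--Schwarz,
\[
S\ge\int\Big(\sum_{j\in\mathcal J}\nu_jf(z-z_j)\Big)^2dz\ge\frac{S^2(\int f)^2}{\mu(I)/\sqrt\Lambda+2R}.
\]
Finally, $(\int f)^2\to\sqrt{2\pi}$ as $\Lambda\to\infty$.
\end{proof}

\begin{lemma}\label{lem:max}
Suppose $y/\sigma$ has a limit in $(0,\infty)$. Uniformly over time intervals $I\subseteq(0,\infty]$,
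\[
\PP\Big[\sup_I V/v\ge y\Big]\le\frac\sigma y\cdot\frac{\mu(I)}L+o(1).
\]
If $I\subseteq[b/\lambda,b]$ for some finite $b$, the probability is $o(1)$.
\end{lemma}

\begin{proof}
Let $W(s)$ be the number of exposed null nodes, and put $Y=W/w$.

\emph{Step 1: from outer nodes to exposed nodes.} Fix $t\le t'$, and let $V'$ count the nulls with $M_j>t$ and $p_j\le t'$. Reveal the p-values with descendants first. The exposure of a node is then known before its own p-value is seen, so
\[
\E\exp\{\theta V'-(e^\theta-1)t'W(t)\}\le1\qquad(\theta>0).
\]
Taking $\theta=1/\lambda$, we obtain with probability at least $1-L^{-2}$ that
\begin{equation}\label{eq:thin}
V'\le(1+o(1))\,t'W(t)+2\lambda^2.
\end{equation}
With probability at least $1-1/\lambda$, no null p-value is below $t_0=1/(m_0\lambda)$. Above $t_0$, we have $v\ge1/(2\lambda)$ by \eqref{eq:vlow}. The function $\log t-\log w(t)$ increases by at most $3L$ on $[t_0,1]$. Hence the part of $I$ above $t_0$ can be cut into $O(L\lambda)$ pieces $[t,t']$ on which it increases by at most $1/\lambda$. On such a piece, $V\le V'$ and $v\ge tw(t')\ge e^{-1/\lambda}t'w(t)$. A union bound in \eqref{eq:thin} gives
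\begin{equation}\label{eq:VY}
\sup_IV/v\le(1+o(1))\sup_{\bar I}Y+4\lambda^3
\end{equation}
with probability $1-o(1)$, where $\bar I$ is the closure of $I$ in $[0,\infty)$.

\emph{Step 2: a martingale bound.} The processes $Z_j(s)=e^{d_js}\ind(j\text{ is exposed at }s)$ are nonnegative mean-one martingales in the filtration generated by the events $\{E_i\le r\}$, $r\le s$. Moreover, $Y=\sum_j\pi_jZ_j$. We will use Ville's inequality: a nonnegative right-continuous martingale with mean $S$ has supremum at least $y$ with probability at most $S/y$.

Let $T(\Lambda)=\sum_{j:d_j\ge1}\pi_j(\Lambda/d_j)$. Since $\int_0^\infty T=\int_0^\infty\bar d\le L$, we can choose
\[
\Lambda\in[\lambda-2\lambda^{3/4},\lambda-\lambda^{3/4}]\quad\text{with}\quad T(\Lambda)\le L\lambda^{-3/4}=o(\sigma).
\]
Then $\Lambda\sim\lambda$ and $e^\Lambda=o(\sigma)$. Let $\nu_j$ be the maximum of $\pi_j$ over $\{s\in\bar I:d_js\ge\Lambda\}$, or zero if this set is empty. The maximum is attained, because $\pi_j(s)\to0$ as $s\to\infty$ when $d_j\ge1$. Terms with $d_js<\Lambda$ have $Z_j(s)\le e^\Lambda$, so
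\[
Y\le e^\Lambda+\sum_j\nu_jZ_j\quad\text{on }\bar I.
\]
Each maximum occurs at an endpoint of $\bar I$, at $\Lambda/d_j$, or at a point where $\bar d=d_j$. The first two kinds contribute at most $2+T(\Lambda)$ to $\sum_j\nu_j$, and Lemma~\ref{lem:sht} covers the third. Thus $\sum_j\nu_j\le\sigma\mu(I)/L+o(\sigma)$. Ville's inequality and \eqref{eq:VY} prove the first claim.

\emph{Step 3: short intervals.} We have $\sum_j|\pi_j'|\le(-\bar d')^{1/2}=(H'/s)^{1/2}$. By Cauchy--Schwarz,
\[
\sum_j\max_{[b/\lambda,b]}\pi_j\le1+\int_{b/\lambda}^b(H'/s)^{1/2}ds\le1+\sqrt{L\log\lambda}=o(\sigma).
\]
Apply Ville's inequality to $\sum_j(\max_{[b/\lambda,b]}\pi_j)Z_j$, and use \eqref{eq:VY} again.
\end{proof}

The next lemma says that well-separated times carry little information about each other.

\begin{lemma}\label{lem:mix}
Let $0<a<b<\infty$. If $F$ is a function of $(\min(E_j,a))_j$ and $G$ is a function of $(\max(E_j,b))_j$, both with values in $[0,1]$, then $|\mathrm{Cov}(F,G)|\le\sqrt{a/b}$.
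\end{lemma}

\begin{proof}
The maximal correlation of two random elements is the largest correlation between square-integrable functions of them. For vectors made of independent pairs, it equals the largest maximal correlation of a single pair \cite{W75}. It therefore suffices to bound the correlation for one exponential variable $E$.

After subtracting constants, $F$ vanishes on $\{E\ge a\}$ and $G$ vanishes on $\{E\le b\}$. Then $\mathrm{Cov}(F,G)=-\E F\,\E G$. Cauchy--Schwarz gives $(\E F)^2\le(e^a-1)\mathrm{Var}\,F$ and $(\E G)^2\le\mathrm{Var}\,G/(e^b-1)$. The squared correlation is thus at most $(e^a-1)/(e^b-1)\le a/b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}

Take $0<c<\infty$, and let $s^*$ be the time corresponding to $t^*$. Set $X=\min(1,qV/v)$, with $X(0)=0$. Both estimates are at least $v$, so $\fdp\le X(s^*)$ almost surely.

\paragraph{Part (ii).} Fix $\delta\in(0,1)$ and an integer $K>c/\delta$. Choose $0=b_0<b_1<\dots<b_K=\infty$ with $\mu((b_{k-1},b_k])\le L/K$. Call $(b_k/\lambda,b_k]$, $1\le k<K$, the \emph{gaps}. By the second claim of Lemma~\ref{lem:max}, the supremum of $X$ over the gaps has expectation $o(1)$.

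Let $X_k$ be the supremum of $X$ over $(b_{k-1},b_k/\lambda]$, or zero if that interval is empty, and put $X_0=0$. Let $\kappa=\min\{k\ge0:s^*\le b_k\}$. Then $\fdr\le\E X_\kappa+o(1)$. Lemma~\ref{lem:max} with $y=x/q$ and dominated convergence give, for fixed $u\in(0,1]$,
\begin{equation}\label{eq:excess}
\E(X_k-u)_+=\int_u^1\PP[X_k>x]\,dx\le\frac cK\log\frac1u+o(1).
\end{equation}
Define $u_0=\delta$ and $u_k=u_{k-1}+(c/K)\log(1/u_{k-1})$. These numbers stay in $[\delta,1]$, because $u\log(1/u)\le1-u$. By telescoping,
\begin{equation}\label{eq:stop}
X_\kappa\le u_K+\sum_{k=1}^K\ind(\kappa\le k)\big\{(X_k-u_{k-1})_+-(u_k-u_{k-1})\big\}.
\end{equation}
For $k<K$, the event $\{\kappa\le k\}$ says that no candidate threshold beyond $b_k$ satisfies the inequality in \eqref{eq:tstar}. It is determined by $(\max(E_j,b_k))_j$. The variable $X_k$ is almost surely determined by $(\min(E_j,b_k/\lambda))_j$. By Lemma~\ref{lem:mix}, the two factors in the $k$th summand have covariance at most $\lambda^{-1/2}$. For $k=K$, the indicator equals one. Hence \eqref{eq:excess} shows that every summand has expectation at most $o(1)$, and $\fdr\le u_K+o(1)$.

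The $u_k$ form the Euler scheme for $u'=\log(1/u)$, whose right side is Lipschitz on $[\delta,1]$. So $u_K\to g^{-1}(g(\delta)+c)$ as $K\to\infty$. Letting $\delta\to0$ gives the bound $g^{-1}(c)$.

\paragraph{Part (i).} Under the global null, $t^*>0$ implies $qV(t^*)\ge v(t^*)$. We may therefore replace $X$ by $\ind(qV\ge v)$ at positive times. The right side of \eqref{eq:excess} becomes $(c/K)(1-u)+o(1)$, for all $u\in[0,1]$. Use \eqref{eq:stop} with $u_0=0$ and $u_k=u_{k-1}+(c/K)(1-u_{k-1})$. This gives the bound $1-(1-c/K)^K$, which tends to $1-e^{-c}$.

\medskip
If $c=0$, run the same argument with $q$ replaced by the eventually larger value $c'/\sigma$ in the definition of $X$, and let $c'\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}

Take $0<c<\infty$ and fix $\epsilon=1/J$ for an integer $J$. Below, $x$ ranges over the grid $\{\epsilon,2\epsilon,\dots,1+2\epsilon\}$, and all error terms are uniform in $x$ and $k$.

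\paragraph{The graph.} Set
\[
\eta=\lambda^{-1/2},\quad h=\lambda^{-3/4},\quad K=\Big\lfloor\frac{(1-4\eta)L}{\lambda h}\Big\rfloor,\quad D_k=Le^{kh},\quad n_k=\lfloor m^{2\eta}e^{\lambda kh}\rfloor.
\]
For $k=1,\dots,K$, take a null block with $n_k$ parents and $\lceil D_k\rceil$ leaves. Add $\lceil m^\eta\rceil$ isolated null nodes. For part (ii), we will add $O(K)$ non-null leaves, and give the leaves of each block $k$ a further $o(n_k)$ non-null parents. The estimates below allow for these additions. Since $K$ and $D_k$ are $m^{o(\eta)}$ and $n_k\le m^{1-2\eta}$, for large $m$ there are at most $m$ nodes, of which at most $2m^\eta$ have no descendants.

Define
\[
s_k(x)=\frac{\log(Kx/c)}{D_k},\qquad t_k(x)=1-e^{-s_k(x)}.
\]
Here $\log(Kx/c)=\lambda+O(\log\lambda)$, so $m^{-o(\eta)}\le t_k(x)\le s_k(x)\le2\lambda/L$. We need three facts.

\begin{itemize}
\item[(a)] Block $k$ is exposed at $t_k(x)$ with probability $e^{-\lceil D_k\rceil s_k(x)}=(1+o(1))\,c/(Kx)$. Different blocks are independent.
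\item[(b)] With probability $1-o(1)$, for all $k$ and $x$, the number of null parents in block $k$ with p-value at most $t_k(x)$ is $n_kt_k(x)(1+O(\lambda^{-2}))$.
\item[(c)] For $t\ge t_k(x)$, we have $v(t)\le\vres(t)\le(1+o(1))\,qn_kt/x$.
\end{itemize}

Fact (a) is immediate. Fact (b) follows from Chebyshev's inequality and a union bound, as the $O(K)$ binomial means are at least $m^\eta$.

For (c), the function $z\mapsto\exp(\lambda z-e^z)$ is unimodal, with integral $\Gamma(\lambda)$ and maximum $\lambda^\lambda e^{-\lambda}$. Comparing a sum with this integral and using Stirling's formula, we get for every $s>0$
\[
\sum_{i=1}^K(D_is)^\lambda e^{-D_is}\le\frac{\Gamma(\lambda)}h+\lambda^\lambda e^{-\lambda}=(1+o(1))\,\lambda^\lambda e^{-\lambda}\frac{\sqrt{2\pi/\lambda}}h.
\]
Take $s=s_k(x)$ and put $r=D_ks=\lambda+O(\log\lambda)$. Then $(\lambda/r)^\lambda e^{-\lambda}\sim e^{-r}=c/(Kx)$, and $n_i/n_k\sim(D_is/r)^\lambda$. Therefore
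\[
\sum_in_ie^{-D_is}\le(1+o(1))\,n_k\frac{c\sqrt{2\pi/\lambda}}{Khx}=(1+o(1))\frac{qn_k}x,
\]
because $Kh\sim L/\lambda$ and $q\sim c/\sigma$. The added parents change this sum by a factor at most $1+o(1)$. Nodes without descendants contribute at most $2m^\eta=o(qn_k)$ to $\vres(t)/t$. This proves (c) at $t=t_k(x)$, and $\vres(t)/t$ is nonincreasing.

\paragraph{Part (i).} The ratio $t_k(1+2\epsilon)/t_k(1+\epsilon)$ exceeds one by an amount of order $1/\lambda$. On the event in (b), some parent in block $k$ therefore has a p-value $t$ between these two thresholds. If the block is exposed at $t_k(1+2\epsilon)$, then $N(t)\ge(1-o(1))n_kt$. By (c) with $x=1+\epsilon$, the inequality in \eqref{eq:tstar} holds at $t$. By (a),
\[
\fdr\ge1-e^{-c/(1+2\epsilon)}-o(1).
\]
Let $\epsilon\to0$.

\paragraph{Part (ii).} Let $\xi_k$ be the largest grid value $x\le1$ for which block $k$ is exposed at $t_k(x)$, or zero if there is none. The $\xi_k$ are independent. Define constants
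\[
\theta_K=0,\qquad\theta_{k-1}=\E\max(\xi_k,\theta_k)<1.
\]
Let $\kappa$ be the first $k$ with $\xi_k>\theta_k$, and let $\xi=\xi_\kappa$, with $\xi=0$ if there is no such $k$. Backward induction gives $\E\xi=\theta_0$.

We now add the signals. For each $k$ and each grid value $x\in(\theta_k,1]$, add
\[
\Big\lceil\Big(\frac{1+\epsilon}x-1\Big)n_kt_k(x)\Big\rceil=o(n_k)
\]
non-null parents, all with p-value $t_k(x)$. Their children are the leaves of block $k$ and one new non-null leaf with p-value $t_k(x+\epsilon)$. These parents are outer exactly when $t$ lies in the \emph{window} $[t_k(x),t_k(x+\epsilon))$ and block $k$ is exposed. Since $s_{k+1}(1+\epsilon)/s_k(\epsilon)=e^{-h}(1+O(1/\lambda))<1$, the windows of later blocks lie at smaller thresholds. Null nodes still have only null descendants.

Suppose that (b) holds and $\xi>0$, and put $\tau=t_\kappa(\xi)$. This is a p-value, and $N(\tau)\ge(1-o(1))(1+\epsilon)n_\kappa\tau/\xi$. By (c), $t^*\ge\tau$. At thresholds $t\ge\tau$, the only non-null parents that can be outer are those of the window $(\kappa,\xi)$. Indeed, every window further to the right belongs to a block $k\le\kappa$ and has $x>\xi_k$, so its block is no longer exposed. There are also at most $JK$ non-null leaves.

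If the parents of window $(\kappa,\xi)$ are outer at $t^*$, then $V(t^*)\ge(1-o(1))n_\kappa\tau$, so $\fdp\ge\xi/(1+\epsilon)-o(1)$. Otherwise, there are at most $JK$ true discoveries, while $N(t^*)\ge v(t^*)\ge m^\eta\tau\ge m^{\eta-o(\eta)}$. In that case $\fdp=1-o(1)$. We conclude that
\[
\fdr\ge\theta_0/(1+\epsilon)-o(1).
\]

It remains to bound $\theta_0$. Rounding up to the grid in (a) gives $\PP[\xi_k>z]\ge(1-o(1))c/(K(z+\epsilon))$ for $0\le z<1$. With $u_k=(\theta_k+\epsilon)/(1+\epsilon)$, it follows that
\[
u_{k-1}-u_k=\frac{\E(\xi_k-\theta_k)_+}{1+\epsilon}\ge\frac{(1-o(1))\,c}{(1+\epsilon)K}\log\frac1{u_k}.
\]
By convexity, $g(u_{k-1})-g(u_k)\ge(u_{k-1}-u_k)/\log(1/u_k)$. Summing over $k$ gives $g(u_0)\ge c/(1+\epsilon)-o(1)$. Since $\theta_0\ge u_0-\epsilon$, letting $\epsilon\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:mono}}

We have $\fdp\le q\sup_{t>0}V(t)/\bar v(t)$. Under the global null, a discovery requires this bound to be at least one. Both upper bounds therefore follow from the next lemma.

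\begin{lemma}\label{lem:mono}
Fix $\epsilon\in(0,1/3)$ and put $y=e\lambda/(1-3\epsilon)$. Uniformly over problems of size $m$,
\[
\PP\big[V(t)\ge y\bar v(t)\text{ for some }t\in(0,1]\big]\to0.
\]
\end{lemma}

\begin{proof}
For $t\le1/m_0$, \eqref{eq:vlow} gives $\bar v(t)\ge m_0t/2$. Since $V(t)$ is at most the number of null p-values in $[0,t]$, Simes' inequality \cite{S86} bounds the probability of a crossing in this range by $2/y$.

Cover $[1/m_0,1]$ by $O(L)$ intervals $[t,t']$ with $t'\le(1+\epsilon)t$. Fix one of them, and let $b=\bar v(t)$. By \eqref{eq:vlow}, $eb\ge e-1$. Number the nulls so that $d_j$ is nondecreasing. Descendants then come before their ancestors, and $j$ has $r_j=j-1-d_j$ earlier nodes that are not its descendants. At $\tau=\min\{t,1/(d_j+1)\}$, we have
\[
b\ge v(\tau)\ge j\tau(1-\tau)^{d_j}\ge j\tau/e.
\]
Thus $j\le eb(d_j+1/t)$, and
\begin{equation}\label{eq:r}
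tr_j\le(eb-1)td_j+eb.
\end{equation}

Call $j$ \emph{heavy} if $p_j\le t'$, $M_j>t$, and at least $(1-\epsilon)yb-1$ of those $r_j$ earlier nodes have p-value at most $t'$. Suppose $V(u)=n\ge yb$ for some $u\in[t,t']$. No outer node descends from another, so the $i$th null outer node is heavy whenever $i\ge(1-\epsilon)n$. Hence there are at least $\epsilon yb$ heavy nodes.

The three conditions defining a heavy node involve disjoint sets of p-values. Let $\theta=(1-2\epsilon)/(eb)<1$, so that $e^\theta-1\le\theta/(1-\theta)\le(1-2\epsilon)/(eb-1)$. By \eqref{eq:r},
\[
t'r_j(e^\theta-1)\le(1-\epsilon)td_j+3.
\]
Chernoff's bound with parameter $\theta$ for the third condition now gives
\[
\PP[j\text{ is heavy}]\le t'e^{-\epsilon td_j}\,e^{4-(1-3\epsilon)y/e}=t'e^{-\epsilon td_j}\,e^4/L.
\]
With $\tau'=1-e^{-\epsilon t}\in[\epsilon t/2,t]$, we have $t'\sum_je^{-\epsilon td_j}=t'v(\tau')/\tau'\le4b/\epsilon$. By Markov's inequality, a crossing in $[t,t']$ has probability at most $4e^4/(\epsilon^2yL)$. Summing over the intervals gives $O(1/y)$.
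\end{proof}

\paragraph{Lower bounds.} Take $0<c<\infty$ and $\epsilon\in(0,1/3)$. Set
\[
Q=\lceil\lambda\rceil,\quad K=\Big\lfloor\frac L{4\log Q}\Big\rfloor,\quad D_k=\lceil L\rceil Q^k,\quad \beta=\lceil\sqrt m\rceil,\quad t_k=\frac{(1-\epsilon)\lambda}{D_k}.
\]
For $k=1,\dots,K$, take a null block with $\beta D_k$ parents and $D_k$ leaves. Let $\gamma=\min\{1,(1-3\epsilon)ec\}$, and add $a=\lfloor(1-\gamma)\beta/(eq)\rfloor=O(\beta\lambda)$ isolated non-null nodes with p-value zero. Since $D_K\le\lceil L\rceil m^{1/4}$, there are at most $m$ nodes for large $m$.

Let $\varphi(z)=ze^{-z}\le\min(1/e,z,1/z)$. For any $t$, at most one of the numbers $D_kt$ lies in $[Q^{-1/2},Q^{1/2})$. Summing geometric series for the others gives $\sum_k\varphi(D_kt)\le1/e+O(Q^{-1/2})$. Thus, for $t\le\lambda/L$,
\begin{equation}\label{eq:flat}
\vres(t)\le\beta\sum_k\varphi(D_kt)+\sum_kD_k+at\le(1+o(1))\beta/e.
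\end{equation}
The final bound also holds for both running maxima on this range, which contains every $t_k$.

Block $k$ is exposed at $t_k$ with probability $(1+o(1))L^{-(1-\epsilon)}$. As $KL^{-(1-\epsilon)}\to\infty$, with probability tending to one this happens for some $k$. By Chebyshev's inequality, with probability tending to one, every block $k$ also has at least $(1-2\epsilon)\lambda\beta$ parents with p-values in $[1/D_k,t_k]$. On these two events, take the first block $k$ exposed at $t_k$, and let $\tau$ be the largest p-value not exceeding $t_k$. Then
\begin{equation}\label{eq:big}
\tau\in[1/D_k,t_k],\qquad N(\tau)\ge a+(1-2\epsilon)\lambda\beta.
\end{equation}
It follows that $qN(\tau)\ge(1+\epsilon ec-o(1))\beta/e$, so $t^*\ge\tau$ by \eqref{eq:flat}. Consequently,
\[
qN(t^*)\ge\bar v(t^*)\ge v(1/D_k)\ge(1-o(1))\beta/e.
\]
There are only $a$ non-nulls, so $\fdp\ge1-a/N(t^*)\ge\gamma-o(1)$. Letting $\epsilon\to0$ proves part (ii). If $c>1/e$, then $\gamma=1$ and $a=0$ for small $\epsilon$. The example is then a global null problem, which proves part (i). \qed

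\subsection{Proof of Corollary~\ref{cor:fail}}

Use the last construction with $\epsilon=1/4$ and $a=0$; it then does not depend on $q$. By \eqref{eq:flat} and \eqref{eq:big}, with probability tending to one the data contain a p-value $\tau$ with $N(\tau)\ge\lambda\beta/2$ and $\vres(\tau)\le\beta$. The resamples are independent of the data, so $\widehat V_{B_m}(\tau)$ has conditional mean $\vres(\tau)$. By Markov's inequality, the conditional probability that $C\widehat V_{B_m}(\tau)>qN(\tau)$ is at most $2C/(q\lambda)\to0$. Hence $\fdr=\PP[t^*>0]\to1$. \qed

\end{document}
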